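\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spa}{sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Isotone projection onto nearly regular simplicial cones: a logarithmic threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a cone admissible if the metric projection onto it is isotone for the order induced by some proper cone. A.~B.~N\'emeth and S.~Z.~N\'emeth showed that an admissible simplicial cone is subdual up to the signs of its generators. We measure how far this condition is from being sufficient near the regular cone in $\R^m$, whose generators form equal acute angles $\alpha$. Every image of this cone under a linear map of condition number at most $1+c\cos^4\alpha/\log m$ is admissible, where $c>0$ is an absolute constant. For fixed $\alpha$ and large $m$, some map of condition number at most $1+280/\log m$ gives a subdual cone which is not admissible. For any fixed bound $\kappa>1$ on the condition number, the infimum of the angles for which non-admissible images occur is $e^{-\Theta(m)}$.
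\end{abstract}

\section{Introduction}

Throughout, $\R^m$, $m\ge2$, carries its usual scalar product $\lng\cdot,\cdot\rng$ and norm $\|\cdot\|$. For a closed convex cone $K$ we write $P_Kx$ for the point of $K$ nearest to $x$. A proper cone $L$ orders the space by $x\le_Ly\Leftrightarrow y-x\in L$, and $K$ is \emph{$L$-isotone} if
\[x\le_Ly\ \Longrightarrow\ P_Kx\le_LP_Ky.\]
We call $K$ \emph{admissible} if it is $L$-isotone for at least one proper cone $L$.

\emph{The freedom to choose the order is useful to the extent that it enlarges the class of cones with isotone projection, and one would like to measure this gain.}

The case $L=K$ was settled by G.~Isac and A.~B.~N\'emeth \cite{IN}: a proper cone $K$ is $K$-isotone exactly when it is simplicial and the inner normals of its facets form pairwise non-acute angles. Isotonicity for a prescribed order was reduced to that of hyperplanes in \cite{NN13}, and the cones which are isotone for the coordinatewise order were found in \cite{NN16}.

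The question of admissibility was raised by A.~B.~N\'emeth and S.~Z.~N\'emeth in \cite{NN}. For a simplicial cone they gave two conditions, each to hold after suitable sign changes of the generators. Subduality is necessary \cite[Propositions 2 and 3]{NN}, and the Isac--N\'emeth condition is sufficient \cite[Proposition 4]{NN}. Recently S.~Z.~N\'emeth \cite{N26} showed that subduality of a pointed cone $K$ is equivalent to the $K$-isotonicity of the scalar function $\|P_K\cdot\|$.

A natural place to compare these conditions is the regular cone $K_\alpha$, generated by $m$ vectors with pairwise angles $\alpha<\pi/2$, which satisfies both. Let $\kappa(T)$ be the condition number of an invertible linear map $T$. The cone $TK_\alpha$ remains subdual as long as $\kappa(T)\le\cot(\alpha/2)$, whereas the sufficient condition can fail already for $\kappa(T)=1+O(1/m)$ (Remark \ref{rcomp}). This leads to the following question.

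{\bf Problem:} \emph{How much can a regular cone be distorted before it ceases to be admissible?}

For fixed $\alpha$ and $m\to\infty$ the answer has order $1/\log m$, so neither condition gives the right scale. Theorem \ref{tpos} shows that $TK_\alpha$ is admissible whenever $\kappa(T)\le1+10^{-10}\cos^4\alpha/\log m$. Theorem \ref{tneg} and Corollary \ref{crad} give a subdual, non-admissible image with $\kappa(T)\le1+280/\log m$, provided that $\cos\alpha\ge280/\log m$ and $\alpha\ge e^{-\sqrt m}$. Thus the necessary condition of \cite{NN} is not sufficient even for cones which are both almost regular and extremely narrow. For a fixed bound on $\kappa(T)$ greater than $1$, exponential narrowness is both needed and enough to guarantee admissibility (Corollary \ref{cang}). The numerical constants are not optimized.

Admissibility of a simplicial cone is a common invariant cone problem for its facet projections. For general matrices this problem was studied in \cite{P,MP}, and the two tests in Lemma \ref{ltest} are of the kind used there. Our main tool is a bound on the displacement of a sequence of projections in terms of its loss of norm. Inequalities of this type are due to Sakai \cite{S} and to Kirchheim, Kopeck\'a and M\"uller \cite{KKM}; here we need a constant independent of the dimension and of the number of hyperplanes. The logarithm has the same source, triangular truncation, as in Oswald's bounds and examples for the cyclic Gauss--Seidel method \cite{O,OZ}. Those results concern sweeps which use each projection once, while isotonicity requires control of all products, with arbitrary repetitions.

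\section{Terminology and notation}

A cone is \emph{proper} if it is closed, convex and pointed and has interior points. The \emph{dual} of $K$ is $K^*=\{y:\lng x,y\rng\ge0\ \forall x\in K\}$, and $K$ is \emph{subdual} if $K\subset K^*$. Coordinates are written as superscripts, $\delta_1,\dots,\delta_m$ is the standard basis, $\kappa(T)=\|T\|\|T^{-1}\|$, and $\log$ is the natural logarithm.

A \emph{simplicial cone} is a cone $K=\cone\{e_1,\dots,e_m\}$ with linearly independent generators. Let $E$ be the matrix with columns $e_i$, let $G=E^\top E$, and let $u_1,\dots,u_m$ be the basis dual to $e_1,\dots,e_m$. For $J\subset\{1,\dots,m\}$ let $P_J$ be the orthogonal projection onto
\[H_J=\spa\{e_j:j\notin J\}.\]
We write $H_i$ and $P_i$ when $J=\{i\}$.

A \emph{word} is a finite, possibly empty, sequence $w=(i_1,\dots,i_N)$ of \emph{letters} from $\{1,\dots,m\}$, and $P_w=P_{i_N}\cdots P_{i_1}$. A word is \emph{incomplete} if some letter does not occur in it. A \emph{round} is a word which contains all letters and becomes incomplete when its last term is deleted. Every word is a concatenation of rounds followed by an incomplete word.

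For $0<\alpha<\pi/2$ put
\[\rho=\cos\alpha,\qquad\theta=\frac{1-\rho}{\rho},\qquad\nu=m+\theta.\]
The \emph{regular cone} $K_\alpha\subset\R^m$ is generated by unit vectors $f_1,\dots,f_m$ with $\lng f_i,f_j\rng=\rho$ for $i\ne j$. Its matrices $E$ and $G$ are denoted by $E_0$ and $G_0$.

\section{Preliminary results}

The first lemma is the simplicial case of the reduction to hyperplanes in \cite{NN13} (see \cite[Theorem 2]{NN}). We include the short proof.

\begin{lemma}\label{lfacet}
For a simplicial cone $K$ and a proper cone $L$ the following are equivalent: $K$ is $L$-isotone; $P_JL\subset L$ for all $J$; $P_iL\subset L$ for all $i$.
\end{lemma}

\begin{proof}
By Moreau's decomposition theorem, the simplicial cones
\[C_J=\cone(\{e_j:j\notin J\}\cup\{-u_j:j\in J\})\]
cover $\R^m$, and $P_K=P_J$ on $C_J$. For $x$ interior to $C_J$ and small $t>0$ we have $P_K(x+tv)-P_Kx=tP_Jv$. For arbitrary $x$, cutting the segment $[x,x+v]$ into pieces shows that $P_K(x+v)-P_Kx$ is a convex combination of the vectors $P_Jv$. This gives the first equivalence. The second holds because the powers of $\prod_{j\in J}P_j$ converge to $P_J$ \cite{H}.
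\end{proof}

\begin{lemma}\label{ltest}
Let $K$ be a simplicial cone.
\begin{enumerate}
\item[(a)] If $\lng e_i,P_we_j\rng\ge0$ for all $i,j$ and all words $w$, then $K$ is admissible.
\item[(b)] If all $\lng e_i,e_j\rng$ are positive and $K$ is $L$-isotone with $L$ proper, then there are no $x\in L$ and $i,j$ with $\lng e_i,x\rng>0>\lng e_j,x\rng$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The closed convex cone $L$ generated by all $P_we_j$ is invariant under each $P_i$. It is proper because $K\subset L\subset K^*$.

(b) The projections onto the lines $\R e_i$ and $\R e_j$ preserve $L$. Applied to such an $x$, they give $e_i\in L$ and $-e_j\in L$. Projecting $e_i$ onto $\R e_j$ gives $e_j\in L$, so $L$ is not pointed.
\end{proof}

We shall mostly describe a point $x$ by $y=E^\top x$, that is, by $y^i=\lng e_i,x\rng$. Then
\[\|x\|^2=Q(y):=y^\top G^{-1}y,\]
the vector $u_j$ becomes $\delta_j$, and $e_j$ becomes $G\delta_j$. The map $P_J$ minimizes $Q$ over the coordinates in $J$ and keeps the other coordinates. In other words, it is the $Q$-orthogonal projection with kernel $\spa\{\delta_j:j\in J\}$. We use the notation $P_J$ in this sense for any positive definite quadratic form.

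For $K_\alpha$ we write $R_J,R_i,R_w$ instead of $P_J,P_i,P_w$, and put
\[[a,y]=a^\top G_0^{-1}y,\qquad|y|=[y,y]^{1/2}.\]
Since the $f_i$ are unit vectors, each coordinate of $y$ has absolute value at most $|y|$. The cone $TK_\alpha$, with generators $Tf_i$, has the form $Q(y)=\|T^{-\top}E_0^{-\top}y\|^2$. Every positive definite form arises in this way, and
\begin{equation}\label{ekappa}
\kappa(T)^2=\max_{|y|=1}Q(y)\Big/\min_{|y|=1}Q(y).
\end{equation}

\section{The case of the regular cone}

Put $z(y)=\nu^{-1}\sum_iy^i$ and $q(y)=(1-\rho)|y|^2$. Inverting $G_0$ gives
\begin{equation}\label{eq}
q(y)=\sum_i(y^i)^2-\nu z(y)^2=\sum_i(y^i-z(y))^2+\theta z(y)^2.
\end{equation}
More generally, for every real $c$,
\begin{equation}\label{eqc}
\sum_i(y^i-c)^2+\theta c^2=q(y)+\nu(z(y)-c)^2.
\end{equation}
As $\partial q/\partial y^i=2(y^i-z(y))$, the map $R_J$ replaces all coordinates in $J$ by
\begin{equation}\label{eblock}
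z(R_Jy)=\frac1{\nu-|J|}\sum_{j\notin J}y^j.
\end{equation}

\begin{lemma}\label{lreg}
Let $w=(i_1,\dots,i_N)$ be a word with set of letters $J$, let $y_t=R_{i_t}y_{t-1}$, and let $\ell=|y_0|^2-|y_N|^2$. Then
\begin{enumerate}
\item[(a)] $\sum_{i\in J}(y_0^i-z(y_0))^2\le69(1-\rho)\ell$;
\item[(b)] $|y_N-y_0|\le16\sqrt\ell$;
\item[(c)] if $w$ is incomplete, $\sum_t|y_t-y_{t-1}|\le16m^{3/2}\sqrt\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $N\ge1$. Write $z_t=z(y_t)$, $y_{t-1}-y_t=\beta_t\delta_{i_t}$ and $D=q(y_0)-q(y_N)=(1-\rho)\ell$. Then
\begin{equation}\label{estep}
y_t^{i_t}=z_t,\qquad z_{t-1}-z_t=\beta_t/\nu,\qquad y_{t-1}^{i_t}-z_{t-1}=(1-1/\nu)\beta_t.
\end{equation}
Step $t$ lowers $q$ by $(1-1/\nu)\beta_t^2$, so $\sum_t\beta_t^2\le2D$.

Choose $t$ for which $M=|z_t-z_0|$ is maximal. A coordinate of $y_t$ either has its initial value, or has its index in $J$ and equals some $z_s$. Hence (\ref{eqc}) with $c=z_0$ gives $q(y_t)+\nu M^2\le q(y_0)+|J|M^2$, and therefore
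\begin{equation}\label{ekey}
(m-|J|+\theta)\max_t(z_t-z_0)^2\le D.
\end{equation}
The same estimate applies to each segment of $w$, with its own set of letters and its own decrease of $q$.

Let $t_1,\dots,t_n$ be a monotone sequence of times such that, for each $j$, at least $j$ letters are missing from the segment between $t_j$ and $t_n$. We claim that
\begin{equation}\label{ehardy}
\sum_{j=1}^n(z_{t_j}-z_{t_n})^2\le47D.
\end{equation}
For $1\le2^p\le n$ let $D_p$ be the decrease of $q$ on the segment with endpoints $t_{2^p}$ and $t_{\min(2^{p+1},n)}$. Then $\sum_pD_p\le D$, and by (\ref{ekey}) the oscillation of $z$ on this segment is at most $2\sqrt{2^{-p}D_p}$. Grouping the indices $2^p\le j<2^{p+1}$ and using Young's convolution inequality, we bound the left side of (\ref{ehardy}) by
\[4\sum_p\Big(\sum_{s\ge p}2^{-(s-p)/2}\sqrt{D_s}\Big)^2\le\frac{4D}{(1-2^{-1/2})^2}\le47D.\]

Take $n=|J|$. If $t_1<\dots<t_n=N$ are the times of the last occurrences of the letters, (\ref{ehardy}) gives
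\[\sum_{i\in J}(y_N^i-z_N)^2\le47D.\]
Next let $t_1>\dots>t_n=0$ be the times immediately before the first occurrences. For the letter $i$ first used at time $t_j+1$ we have
\[y_0^i-z_0=(1-1/\nu)\beta_{t_j+1}+(z_{t_j}-z_0).\]
Thus $\sum_{i\in J}(y_0^i-z_0)^2\le(\sqrt2+\sqrt{47})^2D\le69D$, which is (a).

Apply the last expression in (\ref{eq}) to $y_N-y_0$. The terms with $i\in J$ contribute at most $2(47+69)D$. The remaining terms sum to $(m-|J|+\theta)(z_N-z_0)^2\le D$. Hence $q(y_N-y_0)\le233D$, and (b) follows.

By (\ref{estep}), step $t$ lowers $\sum_{i\in J}|y^i-z(y)|$ by at least $(1-|J|/\nu)|\beta_t|$. For an incomplete word this is at least $|\beta_t|/m$. So (a) gives $\sum_t|\beta_t|\le m^{3/2}\sqrt{69D}$. Since $q(y_t-y_{t-1})\le\beta_t^2$, we obtain (c).
\end{proof}

For $y\ne0$ put $\psi(y)=\min_iy^i/|y|$. This is the cosine of the largest angle between the corresponding point and a generator of $K_\alpha$. For nonzero $y,y'$ we have
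\begin{equation}\label{elip}
|\psi(y)-\psi(y')|\le\Big|\frac y{|y|}-\frac{y'}{|y'|}\Big|\le\frac{2|y-y'|}{|y|}.
\end{equation}

\begin{lemma}\label{lpsi}
Let $|y|=1$ and $\psi(y)\ge\rho/2$, and let $w$ be an incomplete word or a round. Then $|R_wy|\ge\rho^2/4$ and $\psi(R_wy)\ge\rho/2$. If $w$ is a round, then
\[\psi(R_wy)\ge\frac\rho2+\frac{\rho^2}{20000}.\]
\end{lemma}

\begin{proof}
In our coordinates $K_\alpha$ is the set
\[\{G_0c:c\in\R^m_+\}=\{v:v^i\ge z(v)\text{ for all }i\}.\]
By (\ref{estep}) it is invariant under each $R_i$, and its elements $v=G_0c$ satisfy $v^i\ge\rho\sum_jc^j\ge\rho|v|$.

Follow the trajectory of $y$ under an arbitrary word $w$. Either all coordinates stay at least $\psi(y)$, or there is a first $t\ge1$ with $z_t<\psi(y)$. In the latter case $y_t\in K_\alpha$, and the trajectory remains in $K_\alpha$. In both cases
\begin{equation}\label{emin}
\min_i(R_wy)^i\ge\min\{\psi(y),\rho|R_wy|\}\ge\frac\rho2|R_wy|.
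\end{equation}
An incomplete word leaves a coordinate unchanged, so $|R_wy|\ge\rho/2$, and by (\ref{emin}) all coordinates of $R_wy$ are at least $\rho^2/4$. One more letter changes only one of them. This proves the first two assertions.

Let $w$ be a round. If $\psi(y)\ge3\rho/4$, then (\ref{emin}) gives $\psi(R_wy)\ge3\rho/4$. Otherwise define $\tau\ge0$ by $(1-\rho)\tau^2=\sum_i(y^i-z(y))^2$. By (\ref{eq}), $z(y)=\sqrt{\rho(1-\tau^2)}$, whence
\[\tfrac34\sqrt\rho>\psi(y)\ge z(y)-\tau\ge\sqrt\rho-2\tau.\]
Thus $\tau^2>\rho/64$, and Lemma \ref{lreg}(a) gives $|R_wy|^2\le1-\rho/4416$. Now the first inequality of (\ref{emin}) yields $\psi(R_wy)\ge\frac\rho2(1+\rho/8832)$.
\end{proof}

\section{Isotone projection onto a nearly regular cone}

The next estimate is the main step toward admissibility. It does not depend on $\alpha$ or on the length of the word.

\begin{proposition}\label{ppert}
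Let $Q$ be a quadratic form with $|y|^2\le Q(y)\le(1+\epsilon)|y|^2$, where $\epsilon\log m\le10^{-7}$. Then for every incomplete word $w$ and every $y$,
\[|P_wy-R_wy|\le8000\,\epsilon\log m\,|y|.\]
\end{proposition}

\begin{proof}
Adjoints and operator norms in this proof refer to $[\cdot,\cdot]$. Write $Q(y)=[(I+F)y,y]$ with $F$ self-adjoint of norm at most $\epsilon$, and put $\lambda=160\,\epsilon\log m$. Then $\epsilon\le\lambda\le10^{-4}$.

Fix a positive integer $N_0$, and let $S$ be the least number such that
\begin{equation}\label{eS}
|P_wy-y|^2\le S\,\big(Q(y)-Q(P_wy)\big)
\end{equation}
for all $y$ and all incomplete words of length at most $N_0$. The theorem of Pythagoras and the Cauchy--Schwarz inequality give $S\le N_0$. We shall improve this to an absolute bound.

Take such a word $w=(i_1,\dots,i_N)$ and a trajectory $y_t=P_{i_t}y_{t-1}$. Put
\begin{gather*}
R=R_w,\qquad\ell=Q(y_0)-Q(y_N),\qquad d=y_0-y_N,\\
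b=(I+F)y_0,\qquad g=(I-R)b,\qquad r=d-g.
\end{gather*}
For a vector $a$, run the regular projections backwards: $a_N=a$ and $a_{t-1}=R_{i_t}a_t$. Then $a_0=R^*a$. Put $\ell'(a)=|a|^2-|R^*a|^2$. Both $y_t-y_{t-1}$ and $a_t-a_{t-1}$ are multiples of $\delta_{i_t}$, while $a_{t-1}$ and $(I+F)y_t$ are orthogonal to $\delta_{i_t}$. Consequently
\[[a_t,y_t]-[a_{t-1},y_{t-1}]=-[a_t-a_{t-1},Fy_t].\]
Summing over $t$ and rearranging, we get
\begin{equation}\label{eid}
[a,r]=\sum_{t=1}^N[a_t-a_{t-1},F(y_t-y_0)].
\end{equation}

We claim that
\begin{equation}\label{eyoung}
|[a,r]|\le\lambda\sqrt{S\,\ell\,\ell'(a)}.
\end{equation}
The proof is a dyadic decomposition of Rademacher--Menshov type. We may assume $\ell>0$. The numbers $(Q(y_0)-Q(y_t))/\ell$ are nondecreasing and lie in $[0,1]$. The $2^p$ dyadic intervals of $[0,1]$ therefore divide $\{0,\dots,N\}$ into at most $2^p$ blocks of consecutive times, the blocks of level $p$. Let $s_p(t)$ be the first element of the block containing $t$. Then $s_0(t)=0$, and (\ref{eS}) gives $|y_t-y_{s_p(t)}|^2\le2^{-p}S\ell$. With $n=\lceil3\log_2m\rceil$, substitute
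\[y_t-y_0=\sum_{p=1}^n\big(y_{s_p(t)}-y_{s_{p-1}(t)}\big)+\big(y_t-y_{s_n(t)}\big)\]
into (\ref{eid}).

The $p$-th summand is constant on each block of level $p$ and has norm at most $\sqrt{2^{1-p}S\ell}$. By Lemma \ref{lreg}(b), the sum of $a_t-a_{t-1}$ over the times $t\ge1$ of a block $B$ has norm at most $16\sqrt{\ell'_B}$, where the losses $\ell'_B$ add up to $\ell'(a)$. By the Cauchy--Schwarz inequality, level $p$ contributes at most $16\sqrt2\,\epsilon\sqrt{S\ell\ell'(a)}$. By Lemma \ref{lreg}(c), the last term contributes at most
\[16m^{3/2}\sqrt{\ell'(a)}\cdot\epsilon\sqrt{2^{-n}S\ell}\le16\epsilon\sqrt{S\ell\ell'(a)}.\]
Since $16(\sqrt2\,n+1)\le160\log m$, this proves (\ref{eyoung}). In particular $|r|\le\lambda\sqrt{S\ell}$.

We now compare $\ell$ with the regular loss
\[\ell_0=|b|^2-|Rb|^2=2[b,g]-|g|^2.\]
Lemma \ref{lreg}(b) gives $|g|^2\le256\ell_0$, and so
\[\ell'(b)\le2[b,(I-R^*)b]=2[b,g]\le257\ell_0.\]
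Using $\ell=2[b,d]-Q(d)$, $|d|^2\le S\ell$ and (\ref{eyoung}), we obtain
\begin{align*}
\ell_0&=\ell+\big(Q(d)-|d-r|^2\big)-2[b,r]\\
&\le\ell+3\lambda S\ell+2\lambda\sqrt{257\,S\ell\ell_0}\\
&\le\ell+3\lambda S\ell+\tfrac12\ell_0+514\lambda^2S\ell.
\end{align*}
Hence $\ell_0\le(2+7\lambda S)\ell$, and
\[|d|^2\le2|g|^2+2|r|^2\le512(2+7\lambda S)\ell+2\lambda^2S\ell\le(1024+S/2)\ell.\]
By the minimality of $S$ we conclude that $S\le2048$, whatever $N_0$ is.

Finally, $P_wy_0-Ry_0=-(I-R)Fy_0-r$. The norm of this vector is at most
\[\big(2\epsilon+\lambda\sqrt{2048(1+\epsilon)}\big)|y_0|\le50\lambda|y_0|,\]
as required.
\end{proof}

\begin{theorem}\label{tpos}
Let $m\ge2$ and $0<\alpha<\pi/2$. If
\[\kappa(T)\le1+10^{-10}\,\frac{\cos^4\alpha}{\log m},\]
then there is a proper cone $L$ such that $TK_\alpha$ is $L$-isotone.
\end{theorem}

\begin{proof}
By (\ref{ekappa}), after multiplying $T$ by a scalar, the form $Q$ of $TK_\alpha$ satisfies the hypothesis of Proposition \ref{ppert} with
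\[\epsilon=\kappa(T)^2-1\le2.1\cdot10^{-10}\rho^4/\log m.\]
A round is an incomplete word $w'$ followed by a letter $i$, which is itself an incomplete word. We have
\[P_iP_{w'}-R_iR_{w'}=P_i(P_{w'}-R_{w'})+(P_i-R_i)R_{w'}\]
and $|P_iy|\le2|y|$. So for every round and every incomplete word $w$,
\[|P_wy-R_wy|\le24000\,\epsilon\log m\,|y|\le\frac{\rho^4}{160000}|y|.\]

Suppose that $\psi(y)\ge\rho/2$. Lemma \ref{lpsi} and (\ref{elip}) show that $P_wy\ne0$ and that $\psi(P_wy)$ differs from $\psi(R_wy)$ by at most $\rho^2/20000$. Thus $\psi(P_wy)\ge\rho/2$ if $w$ is a round, and $\psi(P_wy)>0$ if $w$ is incomplete. It follows that $P_wy$ has positive coordinates for every word $w$.

The $j$-th generator of $TK_\alpha$ has coordinates $G\delta_j=(I+F)^{-1}G_0\delta_j$, with $F$ as in the preceding proof. This vector lies within distance $\epsilon$ of $G_0\delta_j$, for which $|G_0\delta_j|=1$ and $\psi(G_0\delta_j)=\rho$. Hence $\psi(G\delta_j)\ge\rho-2\epsilon\ge\rho/2$, and Lemma \ref{ltest}(a) applies.
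\end{proof}

\begin{remark}\label{rcomp}\rm
The two conditions of \cite{NN} have different scales. If $\kappa(T)\le\cot(\alpha/2)$, a multiple of $T$ satisfies $\|T^\top T-I\|\le\cos\alpha$, so $TK_\alpha$ is subdual.

The Isac--N\'emeth condition says that the matrix of $Q$ has nonpositive off-diagonal entries. For $m\ge3$ take $Q(y)=q(y)-(y^1-y^2)^2/m$. Since $(y^1-y^2)^2\le2q(y)$, this corresponds to $\kappa(T)^2\le m/(m-2)$. The $(1,2)$ entry is $1/m-1/\nu>0$, while the $(1,3)$ and $(2,3)$ entries are negative. The product of these three entries is positive and is unaffected by sign changes of the generators. So the sufficient condition fails for every choice of signs.
\end{remark}

\section{Nearly regular cones without isotone projection}

We first construct an almost Euclidean form for which a product of projections involves every coordinate and yet hardly shortens some vector. The variables are arranged in layers. Most of them come in pairs, in which one member follows the preceding layer and the other is held at a fixed value. The two can exchange roles at no cost when their values agree. A discrete Hilbert transform produces these coincidences cheaply, and the saving is compounded from layer to layer.

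\begin{proposition}\label{pslow}
Let $0<\epsilon\le1$, let $n\ge e^{64/\epsilon}$ be a power of $2$, let $k\ge1$ be an integer, and put $d=(2k+1)n^2$. There are a quadratic form $\Phi$ on $\R^d$ with
\begin{equation}\label{ephi}
\big|\Phi(\xi)-\|\xi\|^2\big|\le\frac\epsilon2\|\xi\|^2
\end{equation}
and sets $J_1,\dots,J_N$ covering $\{1,\dots,d\}$ such that the product $P_{J_N}\cdots P_{J_1}$ of the projections belonging to $\Phi$ has operator norm at least $1-\sqrt{8n}\,2^{-k}$ with respect to $\Phi^{1/2}$.
\end{proposition}

\begin{proof}
\emph{The form.} Consider the $n\times n$ circulant matrix
\[h_{ij}=\frac1n\cot\frac{\pi(i-j+1/2)}n.\]
For $\phi=\pi(2s+1)/n$ with $s$ an integer, $\sum_{l=1}^{n-1}e^{\mathrm il\phi}=\mathrm i\cot(\phi/2)$. So $h$ has the eigenvalue $0$ on the constant vector, and its other eigenvalues have modulus $1$. Hence $\|h\|=1$, and all row and column sums vanish. No entry is zero, and the sign patterns of consecutive rows differ in exactly two places. Moreover,
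\[\Lambda:=\sum_j|h_{ij}|\ge\frac2\pi\int_{\pi/(2n)}^{\pi/2}\cot t\,dt\ge\frac2\pi\log\frac{2n}\pi\ge\frac{40}\epsilon.\]
Put $\gamma=4/\Lambda\le\epsilon/10$.

Let $W$ be an $n\times n$ Hadamard matrix, with orthogonal rows $W_1,\dots,W_n\in\{-1,1\}^n$. We give $n\times n$ matrices the Frobenius scalar product, and $\one$ denotes the matrix of ones. Define the linear map $\mathcal A X=n^{-1/2}WX^\top h^\top$, that is,
\[(\mathcal AX)_{gi}=n^{-1/2}\sum_jh_{ij}\lng W_g,\text{row $j$ of }X\rng.\]
Then $\|\mathcal A\|\le1$, $\mathcal A\one=0$ and $\mathcal A^*\one=0$.

A point $\xi\in\R^d$ is a list of $n\times n$ matrices $X_0,U_1,V_1,\dots,U_k,V_k$. For $1\le p\le k$ put $X_p=U_p-V_p$ and $Z_p=\gamma\mathcal AX_{p-1}$, and define
\[\Phi(\xi)=\|X_0\|^2+\sum_{p=1}^k\Big(\|U_p\|^2+\|V_p\|^2-2\lng U_p+V_p,Z_p\rng+\|Z_p\|^2\Big).\]
We have $\sum_p\|Z_p\|^2\le2\gamma^2\|\xi\|^2$ and $\sum_p\|U_p+V_p\|^2\le2\|\xi\|^2$. Since $4\gamma+2\gamma^2\le\epsilon/2$, inequality (\ref{ephi}) follows.

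\emph{Configurations.} Put $a_p=(4\sqrt n)^p$. A configuration is a list $\sigma=(\sigma_0,\dots,\sigma_k)$ of $n\times n$ matrices with entries $\pm1$. It determines a point $\xi(\sigma)$ recursively: $X_0=\sigma_0$ and, entry by entry,
\[(U_p,V_p)=\begin{cases}(a_p,Z_p)&\text{where }\sigma_p=1,\\(Z_p,a_p)&\text{where }\sigma_p=-1.\end{cases}\]
Let $J(\sigma)$ consist of the coordinates of $X_0$ and of those coordinates which this rule sets equal to an entry of some $Z_p$. It does not depend on $\sigma_0$.

At $\xi(\sigma)$ we have $U_p+V_p-Z_p=a_p\one$. Since $\mathcal A^*\one=0$, the dependence of $Z_p$ on $X_{p-1}$ contributes nothing to the gradient of $\Phi$ at this point. The components of $\frac12\nabla\Phi$ there are thus $X_0$, $U_p-Z_p$ and $V_p-Z_p$. Its restriction to $J=J(\sigma)$ has norm $\|X_0\|=n$. The vector $v=\xi(\sigma)-P_J\xi(\sigma)$ is supported in $J$ and is $\Phi$-orthogonal to $P_J\xi(\sigma)$, so
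\[\Phi(v)=\lng v,\tfrac12\nabla\Phi(\xi(\sigma))\rng\le n\|v\|\le n\sqrt{2\Phi(v)}.\]
Therefore
\begin{equation}\label{eerr}
\Phi\big(\xi(\sigma)-P_{J(\sigma)}\xi(\sigma)\big)\le2n^2.
\end{equation}

We allow two operations on configurations.
\begin{itemize}
\item A \emph{step} replaces one row of $\sigma_0$ by any row of signs, possibly the same one. It changes $\xi(\sigma)$ only in the coordinates $J(\sigma)$.
\item An \emph{exchange} reverses the sign $(\sigma_p)_{gi}$, where $p\ge1$, and is allowed when $(Z_p)_{gi}=a_p$. It does not change $\xi(\sigma)$.
\end{itemize}

\emph{Rewriting a row.} We claim that if $\sigma_0=\dots=\sigma_{p-1}=\one$, then any row of $\sigma_p$ can be replaced by any row of signs, with everything else ending as it began, by a sequence of operations which starts with a step and contains at most $(4n)^p$ steps.

For $p=0$ this is a single step. Let $p\ge1$, and let $g$ be the row to be rewritten. Whenever $\sigma_0=\dots=\sigma_{p-2}=\one$, the identity $\mathcal A\one=0$ gives successively $Z_1=\dots=Z_{p-1}=0$, so that $X_{p-1}=a_{p-1}\sigma_{p-1}$. Let $\tau_i$ be the matrix whose $j$-th row is $\sgn(h_{ij})W_g$. If in addition $\sigma_{p-1}=\tau_i$, then
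\[(Z_p)_{gi}=\gamma a_{p-1}\sqrt n\,\Lambda=a_p,\]
and we may give $(\sigma_p)_{gi}$ the desired sign. By the induction hypothesis we can lead $\sigma_{p-1}$ through the values
\[\one,\ \tau_1,\ \tau_2,\ \dots,\ \tau_n,\ \one.\]
We rewrite all $n$ rows in the first and last transitions, and two rows in each of the others. This makes fewer than $4n$ rewritings in layer $p-1$, and the claim follows.

\emph{The product.} Start with all $\sigma_p=\one$. For $p=1,\dots,k$ in turn, rewrite $\sigma_p$ row by row to $-\one$ and then back to $\one$. The number of steps is
\[N\le2n\sum_{p=1}^k(4n)^p\le4n(4n)^k.\]
Let $\xi_0$ be the initial point, $\xi_t$ the point after step $t$, and $J_t$ the set $J(\sigma)$ during that step. Then $\xi_N=\xi_0$. For each $p\ge1$ some step is made while $\sigma_p=\one$ and some step while $\sigma_p=-\one$. Hence the sets $J_t$ cover all coordinates.

Let $x_0=\xi_0$ and $x_t=P_{J_t}x_{t-1}$. As $P_{J_t}\xi_{t-1}=P_{J_t}\xi_t$, we have the $\Phi$-orthogonal decomposition
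\[x_t-\xi_t=P_{J_t}(x_{t-1}-\xi_{t-1})-(\xi_t-P_{J_t}\xi_t).\]
By (\ref{eerr}) and induction, $\Phi(x_N-\xi_0)\le2n^2N\le8n^3(4n)^k$. At $\xi_0$ all $Z_p$ vanish, so $\Phi(\xi_0)\ge n^2a_k^2=n^2(16n)^k$. Thus
\[\Phi(x_N-\xi_0)\le8n4^{-k}\,\Phi(\xi_0),\]
and the triangle inequality completes the proof.
\end{proof}

We now place this form across the axis of a regular cone, so that a transversal vector decays more slowly than the axis does.

\begin{theorem}\label{tneg}
Let $0<\alpha<\pi/2$ and $0<\epsilon\le\cos\alpha$. Suppose that
\[m\ge e^{280/\epsilon}\qquad\text{and}\qquad\alpha\ge\exp\big(-e^{-140/\epsilon}m\big).\]
Then there is a linear map $T$ of $\R^m$ with $\kappa(T)\le1+\epsilon$ such that $TK_\alpha$ is subdual, but is not $L$-isotone for any proper cone $L$.
\end{theorem}

\begin{proof}
Choose a power $n$ of $2$ with $e^{64/\epsilon}\le n\le e^{65/\epsilon}$, and let $k=\lfloor m/(6n^2)\rfloor$. Since $m\ge n^4$, we have $k\ge m/(12n^2)\ge1$, and $d=(2k+1)n^2\le m/2$. The number $\mu=e^{-140/\epsilon}m$ satisfies $\mu\ge\sqrt m\ge\log m$ and $k\ge e^{10}\mu/12$. Hence $2^k\ge e^{4\mu}\ge m^2/\alpha^2$, and
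\begin{equation}\label{egap}
\sqrt{8n}\,2^{-k}<\frac{\alpha^2}{3m}\le\frac{1-\rho}m\le\frac\theta\nu=1-\frac m\nu.
\end{equation}
Take $\Phi$ and $J_1,\dots,J_N$ from Proposition \ref{pslow}.

Write $\R^m=\R^d\times\R^d\times\R^{m-2d}$ and put
\[Y_-=\{(\xi,-\xi,0):\xi\in\R^d\},\qquad Y_+=\{(\xi,\xi,\zeta):\xi\in\R^d,\ \zeta\in\R^{m-2d}\}.\]
By (\ref{eq}) these subspaces are $q$-orthogonal, and $q(\xi,-\xi,0)=2\|\xi\|^2$. Define
\[Q\big(y_++(\xi,-\xi,0)\big)=q(y_+)+2\Phi(\xi),\qquad y_+\in Y_+.\]
Then $(1-\epsilon/2)q\le Q\le(1+\epsilon/2)q$. By (\ref{ekappa}), $Q$ is the form of a cone $TK_\alpha$ with
\[\kappa(T)^2\le\frac{1+\epsilon/2}{1-\epsilon/2}\le(1+\epsilon)^2.\]
A multiple of $T$ satisfies $\|T^\top T-I\|\le\epsilon/2<\rho$. Hence all $\lng Tf_i,Tf_j\rng$ are positive, and the cone is subdual.

Let $I_t=J_t\cup(d+J_t)\cup\{2d+1,\dots,m\}$. The space $\spa\{\delta_i:i\in I_t\}$ is the sum of its intersections with $Y_+$ and $Y_-$. So the $Q$-projection $P_{I_t}$ preserves both subspaces. It acts on $Y_+$ as $R_{I_t}$, and on $Y_-$ as the $\Phi$-projection $P_{J_t}$. Consider
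\[B=P_{I_1}\cdots P_{I_N}P_{I_N}\cdots P_{I_1},\]
which is self-adjoint and positive semidefinite with respect to $Q$.

By Proposition \ref{pslow} and (\ref{egap}), $B$ has an eigenvalue greater than $(m/\nu)^2$ on $Y_-$. On $Y_+$, formula (\ref{eblock}) shows that a replaced coordinate has absolute value at most $m/\nu$ times the previous maximum norm. The sets $I_t$ cover all coordinates, so each half of $B$ multiplies the maximum norm by at most $m/\nu$. The eigenvalues of $B$ on $Y_+$ are therefore at most $(m/\nu)^2$. Thus the eigenspace of the largest eigenvalue $\omega$ of $B$ lies in $Y_-$.

Suppose that $TK_\alpha$ is $L$-isotone with $L$ proper. Then $BL\subset L$ by Lemma \ref{lfacet}. Having interior points, $L$ contains a vector $v$ with a nonzero component in this eigenspace. That component equals $\lim_{s\to\infty}\omega^{-s}B^sv$, so it belongs to $L\cap Y_-$. But a nonzero vector of $Y_-$ has coordinates of both signs, which contradicts Lemma \ref{ltest}(b).
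\end{proof}

\begin{corollary}\label{crad}
Let $r(m,\alpha)$ be the infimum of $\kappa(T)-1$ over the invertible maps $T$ for which $TK_\alpha\subset\R^m$ is not admissible. If $e^{-\sqrt m}\le\alpha<\pi/2$ and $\cos\alpha\ge280/\log m$, then
\[\frac{10^{-10}\cos^4\alpha}{\log m}\le r(m,\alpha)\le\frac{280}{\log m}.\]
In particular, $r(m,\alpha)$ has order $1/\log m$ as $m\to\infty$ for every fixed acute angle $\alpha$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{tpos}, and Theorem \ref{tneg} with $\epsilon=280/\log m$.
\end{proof}

\section{The case of very narrow cones}

It remains to show that the exponential restriction on $\alpha$ in Theorem \ref{tneg} cannot be removed. We use the familiar induction on the number of hyperplanes for successive projections (compare \cite{ADW}).

\begin{theorem}\label{tnarrow}
If $0<\alpha\le(4\kappa(T))^{-2m}$, then $TK_\alpha$ is admissible.
\end{theorem}

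\begin{proof}
Put $\kappa=\kappa(T)$ and $e_i=Tf_i$. We work in the original Euclidean space. We claim that if $w$ is an incomplete word with set of letters $J$, and $\ell=\|x\|^2-\|P_wx\|^2$, then
\begin{equation}\label{eexp}
\|x-P_Jx\|\le\big((4\kappa)^{|J|}-1\big)\sqrt\ell.
\end{equation}
This is trivial for the empty word. Otherwise let $i$ be the letter whose first occurrence comes last, and let $w'$ be the part of $w$ before that occurrence. Put $J'=J\setminus\{i\}$ and $p=P_{J'}x$. We have $\|P_{w'}x-p\|\le\|x-p\|$ and $\dist(P_{w'}x,H_i)\le\sqrt\ell$, so
\[\dist(p,H_i)\le\sqrt\ell+\|x-p\|.\]
The coordinate vector $y$ of $P_{J'}u_i$ has $y^i=1$, and $y^j=0$ for $j\notin J$. Thus $q(y)\ge1/2\ge q(\delta_i)/2$ by (\ref{eq}), and $\|u_i\|\le2\kappa\|P_{J'}u_i\|$ by (\ref{ekappa}). Since $p\in H_{J'}$,
\[\|p-P_Jp\|=\frac{|\lng u_i,p\rng|}{\|P_{J'}u_i\|}\le2\kappa\dist(p,H_i).\]
Hence $\|x-P_Jx\|\le2\kappa\sqrt\ell+3\kappa\|x-p\|$, and (\ref{eexp}) follows by induction on $|J|$.

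Put $\eta=(4\kappa)^{2-2m}$. The normalized generators are at distance at most $2\kappa\alpha$ from each other, so their angles are at most $\pi\kappa\alpha\le\eta/4$. Let $C$ be the set of nonzero vectors forming an angle at most $\pi/4$ with every generator. It contains the generators.

Let $x\in C$, and let $w$ omit the letter $j$. Then $P_w$ keeps the component of $x$ along $e_j$ and does not lengthen the orthogonal component. So $P_wx$ forms an angle at most $\pi/4$ with $e_j$, and an acute angle with every generator. If $w$ omits only $j$, then (\ref{eexp}) shows that the length of the orthogonal component is multiplied by at most $\sqrt{1-\eta}$. The angle with $e_j$ is then at most $\arctan(1-\eta/2)\le\pi/4-\eta/4$, and $P_wx\in C$.

Every word is a concatenation of words omitting exactly one letter, followed by an incomplete word. Hence Lemma \ref{ltest}(a) applies.
\end{proof}

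\begin{corollary}\label{cang}
Let $\kappa>1$, and let $a(m,\kappa)$ be the infimum of the acute angles $\alpha$ for which some cone $TK_\alpha\subset\R^m$ with $\kappa(T)\le\kappa$ is not admissible. Put $\epsilon=\min\{\kappa-1,1/2\}$. For $m\ge e^{280/\epsilon}$,
\[(4\kappa)^{-2m}\le a(m,\kappa)\le\exp\big(-e^{-140/\epsilon}m\big).\]
\end{corollary}

\begin{proof}
The lower bound follows from Theorem \ref{tnarrow}. For the upper bound apply Theorem \ref{tneg} with $\alpha=\exp(-e^{-140/\epsilon}m)$; this angle is less than $1$, so its cosine exceeds $1/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADW} R.~Aharoni, P.~Duchet and B.~Wajnryb. Successive projections on hyperplanes. \emph{J. Math. Anal. Appl.}, 103:134--138, 1984.

\bibitem{H} I.~Halperin. The product of projection operators. \emph{Acta Sci. Math. (Szeged)}, 23:96--99, 1962.

\bibitem{IN} G.~Isac and A.~B.~N\'emeth. Monotonicity of metric projections onto positive cones of ordered Euclidean spaces. \emph{Arch. Math.}, 46:568--576, 1986.

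\bibitem{KKM} B.~Kirchheim, E.~Kopeck\'a and S.~M\"uller. Monotone curves. \emph{Math. Ann.}, 351:81--93, 2011.

\bibitem{MP} T.~Mejstrik and V.~Yu.~Protasov. Constructive solution of the common invariant cone problem. arXiv:2505.01229, 2025.

\bibitem{NN13} A.~B.~N\'emeth and S.~Z.~N\'emeth. Lattice-like operations and isotone projection sets. \emph{Linear Algebra Appl.}, 439:2815--2828, 2013.

\bibitem{NN16} A.~B.~N\'emeth and S.~Z.~N\'emeth. Isotonic regression and isotonic projection. \emph{Linear Algebra Appl.}, 494:80--89, 2016.

\bibitem{NN} A.~B.~N\'emeth and S.~Z.~N\'emeth. Order isotonicity of the metric projection onto a closed convex cone. arXiv:1602.04743, 2016.

\bibitem{N26} S.~Z.~N\'emeth. Characterizations of subdual cones via scalar monotonicity and applications to complementarity problems. arXiv:2608.21005, 2026.

\bibitem{O} P.~Oswald. On the convergence rate of SOR: a worst case estimate. \emph{Computing}, 52:245--255, 1994.

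\bibitem{OZ} P.~Oswald and W.~Zhou. Random reordering in SOR-type methods. arXiv:1510.04727, 2015.

\bibitem{P} V.~Yu.~Protasov. When do several linear operators share an invariant cone? \emph{Linear Algebra Appl.}, 433:781--789, 2010.

\bibitem{S} M.~Sakai. Strong convergence of infinite products of orthogonal projections in Hilbert space. \emph{Appl. Anal.}, 59:109--120, 1995.

\end{thebibliography}

\end{document}
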